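\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Correctness Proof of Value Iteration for
Secure Control in Finite Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu and Clark synthesize controllers for systems under attack by running
value iteration on a finite concurrent stochastic game. We give a short
proof of their convergence theorem. The iterates converge to the max-min
probability of reaching the target set, and each iterate is guaranteed by a
stationary policy against every adversary. These facts are known. Our
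contribution is to reduce the difficult step to one inequality, without end
components, discounting, or martingale convergence. We also treat their
average cost per cycle problem over stationary policies. A single identity
yields their optimality condition, for a scalar gain and proper policies,
and geometric convergence of policy iteration in irreducible games. Two
case studies with three states each show that two further claims of their
paper are false: the reduction of arbitrary linear temporal logic
specifications to reachability, and finite termination of policy iteration
at an optimal policy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cyber-physical system may have to complete its task while an attacker
tampers with its inputs. When the controller and the attacker act
simultaneously, a finite abstraction of the system is a concurrent
stochastic game (SG). Niu and Clark \cite{NC} study such games with tasks
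written in linear temporal logic (LTL). They compute a set $\E$ of accepting
states and maximize the worst-case probability of reaching it by value
iteration. Both of their synthesis procedures use this computation, so we
regard its correctness, \cite[Theorem~1]{NC}, as their main theorem.

That theorem asserts that the iterates converge, and that the limit
satisfies the conditions placed on the max-min value in
\cite[Lemma~1]{NC}. Convergence to a solution of the dynamic programming
equation is easy. The work lies in showing that stationary policies achieve
the limit to any accuracy. In \cite{NC}, the limit is identified through a
uniqueness claim, but every constant vector solves the equation. Nor is it
enough to act greedily, since a greedy controller may postpone reaching $\E$
forever.

In this paper, we settle this step by examining the first iteration at
which the iterates exceed the true guarantee of a policy by the largest
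amount. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{NC} for every finite SG and every target
set. The value is the max-min reachability probability, which is the output
specified in \cite[Algorithm~4]{NC}. The proof also covers
history-dependent policies. The only game-theoretic result it uses is the
minimax theorem for matrices, and the difficult step does not use even that.
\item For stationary policies, we derive the optimality condition
\cite[Theorem~2]{NC} from one identity, assuming a scalar gain and proper
policies as in \cite{NC}. For irreducible games, the same identity shows
that policy iteration converges geometrically.
\item We show that the limit of value iteration need not be the satisfaction
probability of a general LTL formula, and that the finite termination
theorem \cite[Theorem~3]{NC} is false, even for irreducible games. These two
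claims therefore admit no proof as stated.
\end{itemize}

Section~\ref{sec:related} compares our argument with earlier ones, and
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:reach} contains
the whole proof of the main theorem. Section~\ref{sec:cycle}, which is
independent of it, treats the cost per cycle. The counterexamples appear in
Section~\ref{sec:case}, and Section~\ref{sec:concl} summarizes.

\section{Related Work}\label{sec:related}

The existence of stationary $\epsilon$-optimal policies in finite
reachability games goes back to Everett \cite{Everett}. For the convergence
of value iteration to the value, see de Alfaro and Majumdar \cite{dAM}. The
closest work is the elementary proof of Chatterjee, de Alfaro, and Henzinger
\cite[Section~4]{CAH}. The policy in our Algorithm~\ref{alg:vi} and its
guarantee are theirs. They isolate the states of value zero, use ranks and
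end components to show that the play almost surely reaches those states or
the target, and then deduce the guarantee. Brice et al.\ \cite{Brice} use a
similar structure for teams. We prove the guarantee directly and omit all
these intermediate steps.

Kiefer et al.\ \cite[Section~5]{KMST} give another short proof, which also
covers countable games. They construct finite-horizon policies, add a small
probability of failure to every step, and solve the resulting safety game
with a submartingale argument. Our proof needs no auxiliary game and no
error parameters.

Comparing two vectors where their difference is largest is the classical
maximum principle. It needs a source of strict inequality, such as a
discount factor; see \cite[Lemma~2.3]{ACIT} for a recent instance. Here we
maximize over states and iterations together, and strictness comes from
choosing the earliest iteration.

Policy iteration for irreducible games and its convergence are due to
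Hoffman and Karp \cite{HK}. Ratio objectives are studied in \cite{ANC}.
Identity \eqref{eq:identity} below is the per-cycle form of the policy
comparison formula of Howard \cite{Howard}. Lower bounds on stationary
probabilities have been used to obtain geometric rates in the one-player
case \cite{MMS}. Our second counterexample exploits the known fact that
concurrent games with rational data can have irrational values \cite{HIM}.

\section{Preliminaries and System Model}\label{sec:prelim}

Vectors are indexed by states and compared entry by entry. We write
$\one_\E$ for the indicator vector of a set $\E$.

\begin{definition}
(Stochastic Game): A finite SG consists of a finite state set $S$, finite
nonempty action sets $U_C(s)$ and $U_A(s)$ for the controller and the
adversary at each $s\in S$, and a distribution $Pr(s,a,b,\cdot)$ of the next
state for each $a\in U_C(s)$ and $b\in U_A(s)$.
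\end{definition}

The product of a system with a Rabin automaton, as used in \cite{NC}, is
such a game. For distributions $x$ on $U_C(s)$ and $y$ on $U_A(s)$, and for
$f\in\mathbb{R}^S$, let
\[
P_s^{xy}f=\sum_{a,b,t}x(a)\,y(b)\,Pr(s,a,b,t)\,f(t).
\]
This is a weighted average of the entries of $f$. The minimax theorem
\cite{vN} gives
\[
\max_x\min_yP_s^{xy}f=\min_y\max_xP_s^{xy}f.
\]

A \emph{policy} assigns a distribution over the available actions to every
finite path of states. It is \emph{stationary} if it depends only on the
last state. We denote control policies by $\mu$ and adversary policies by
$\tau$. At each step, the two actions are drawn independently.

\section{Problem Formulation - Maximizing Reachability Probability}
\label{sec:reach}

We first state the problem, and then present the algorithm and its proof.

\subsection{Problem Statement}

Fix $\E\subseteq S$, and let $p^{\mu\tau}(s)$ be the probability of reaching
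$\E$ from $s$ under $\mu$ and $\tau$.

\begin{problem}
Compute $\sup_\mu\inf_\tau p^{\mu\tau}(s)$ for all $s$, and find stationary
control policies whose worst-case probabilities approach these values.
\end{problem}

The supremum need not be attained \cite[Example~4]{KMST}, so a Stackelberg
equilibrium can in general only be approached. In this section, we make the
states of $\E$ absorbing. This changes neither $p^{\mu\tau}$ nor the iterates
of \cite{NC}, which are held at $1$ on $\E$.

\subsection{Computing the Control Policy}

Define
\[
(Tv)(s)=\max_x\min_yP_s^{xy}v.
\]
The equation of \cite[Lemma~1]{NC} is $v=Tv$. Algorithm~\ref{alg:vi}
generates the iterates of \cite[Algorithm~4]{NC}, with the index shifted by
one. Following \cite{CAH}, it also keeps a policy, which is changed at a
state only when the value there strictly increases.

\begin{algorithm}[ht]
\caption{Value iteration with a stationary policy.}\label{alg:vi}
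\begin{algorithmic}[1]
\State $v^0\gets\one_\E$; $\mu^0\gets$ any stationary policy
\For{$k=1,2,\ldots$}
\State $v^k\gets Tv^{k-1}$; $\mu^k\gets\mu^{k-1}$
\For{each $s$ with $v^k(s)>v^{k-1}(s)$}
\State $\mu^k(s)\gets$ any $x$ maximizing $\min_yP_s^{xy}v^{k-1}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite{NC}, the iteration stops once
$\|v^{k+1}-v^k\|_\infty\le\delta$. Part (a) of the next theorem covers this
rule.

\begin{theorem}\label{thm:main}
For every finite SG and every target set $\E$, the following hold.
\begin{enumerate}
\item[(a)] The vectors $v^k$ increase to a limit $v^\infty=Tv^\infty$. For
every $\epsilon>0$, there are $K$ and $\delta>0$ such that
$\|v^k-v^\infty\|_\infty<\epsilon$ whenever $k\ge K$ or
$\|v^{k+1}-v^k\|_\infty\le\delta$.
\item[(b)] $p^{\mu^k\tau}\ge v^k$ for every $k$ and every policy $\tau$.
\item[(c)] Some stationary $\tau^*$ satisfies $p^{\mu\tau^*}\le v^\infty$ for
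every policy $\mu$.
\end{enumerate}
Consequently, for all $s$,
\begin{equation}\label{eq:value}
v^\infty(s)=\sup_\mu\inf_\tau p^{\mu\tau}(s)
=\inf_\tau\sup_\mu p^{\mu\tau}(s),
\end{equation}
whether or not either player is restricted to stationary policies.
\end{theorem}

\begin{proof}
(a) The operator $T$ is monotone and continuous, it maps $[0,1]^S$ into
itself, and $v^0\le v^1$. Hence $v^k$ increases to a fixed point $v^\infty$.
Choose $K$ with $\|v^K-v^\infty\|_\infty<\epsilon$, and choose $\delta>0$
below every nonzero $\|v^{k+1}-v^k\|_\infty$ with $k<K$. If the stopping test
holds at some $k<K$, then $v^{k+1}=v^k$, and so $v^k=v^\infty$.

(b) Fix $k$, and let $q(s)=\inf_\tau p^{\mu^k\tau}(s)$. Suppose that
\[
m=\max\{v^j(s)-q(s):0\le j\le k,\ s\in S\}
\]
is positive. Take a maximizing pair $(j,s)$ with $j$ as small as possible.
Since $v^0\le q$, we have $j\ge1$, and
\[
v^{j-1}(t)-q(t)<m\quad\text{for all }t\in S.
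\]
In particular, the value at $s$ strictly increases at iteration $j$. By the
maximality of $m$, it does not increase again up to iteration $k$. Thus
$x=\mu^k(s)$ was selected at iteration $j$, and
\[
v^j(s)=\min_yP_s^{xy}v^{j-1}.
\]
After a first step to any state $t$, the stationary policy $\mu^k$ still
guarantees $q(t)$. Therefore
\[
q(s)\ge\min_yP_s^{xy}q.
\]
For $y$ attaining this last minimum, we obtain the contradiction
\[
m=v^j(s)-q(s)\le P_s^{xy}(v^{j-1}-q)<m.
\]
Hence $v^k\le q$.

(c) By (a) and the minimax theorem, we can choose $y=\tau^*(s)$ so that
$P_s^{xy}v^\infty\le v^\infty(s)$ for all $x$. Let $s_0s_1\cdots$ be the path
under $\tau^*$ and any $\mu$. Then $\mathbb{E}[v^\infty(s_n)]$ is
nonincreasing in $n$. Since $\one_\E\le v^\infty$,
\[
\mathbb{P}(s_n\in\E)\le\mathbb{E}[v^\infty(s_n)]\le v^\infty(s_0).
\]
The left side tends to $p^{\mu\tau^*}(s_0)$ because $\E$ is absorbing.

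Finally, $\mu^k$ and $\tau^*$ are stationary. For either class of policies,
(b) and (c) therefore give
\[
v^k\le\sup_\mu\inf_\tau p^{\mu\tau}\le\inf_\tau\sup_\mu p^{\mu\tau}
\le v^\infty.
\]
Letting $k\to\infty$ proves \eqref{eq:value}.
\end{proof}

\begin{remark}
If $v=Tv$ and $v\ge\one_\E$, then $v\ge v^k$ for all $k$ by monotonicity.
Thus $v^\infty$ is the least such solution. This is the correct replacement
for the uniqueness claim of \cite[Lemma~1]{NC}.
\end{remark}

\section{Problem Formulation - Minimizing Cost per Cycle}\label{sec:cycle}

We turn to the second problem of \cite{NC}. In this section, all policies
are stationary, and $\E$ is no longer made absorbing.

\subsection{Problem Statement}

A visit to $s$ costs $g(s)$, and each visit to $\E$ completes a cycle. Let
$P^{\mu\tau}$ be the transition matrix under $\mu$ and $\tau$. The following
properness condition is used in \cite{NC} to invert the matrix denoted there
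by $I-P^{\mu\tau}_{\mathrm{out}}$.

\begin{assumption}\label{as:proper}
For all $\mu$ and $\tau$, every recurrent class of $P^{\mu\tau}$ meets $\E$.
\end{assumption}

Fix an initial state. For a recurrent class $R$, let $a_R$ be the
probability of entering it, and let $\pi_R$ be its stationary distribution.
The row vector $\nu^{\mu\tau}=\sum_Ra_R\pi_R/\pi_R(\E)$ satisfies
\begin{equation}\label{eq:nu}
\nu^{\mu\tau}\ge0,\quad \nu^{\mu\tau}P^{\mu\tau}=\nu^{\mu\tau},\quad
\nu^{\mu\tau}\one_\E=1.
\end{equation}
On entering $R$, the visit frequencies converge almost surely to $\pi_R$.
The expected long-run cost per cycle is thus $J^{\mu\tau}=\nu^{\mu\tau}g$.

\begin{problem}
Find an optimal policy, that is, a policy $\mu$ attaining
$J^*=\inf_\mu\sup_\tau J^{\mu\tau}$.
\end{problem}

\subsection{Computing the Control Policy}

For a scalar gain $J$, as in \cite[Lemma~2]{NC}, and a bias vector $h$, define
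\begin{align}
F^{\mu\tau}(J,h)&=g+P^{\mu\tau}(h-J\one_\E)-h,\nonumber\\
d(J,h)&=-\min_\mu\max_\tau F^{\mu\tau}(J,h).\label{eq:d}
\end{align}
Entry $s$ of $F^{\mu\tau}$ involves only $\mu(s)$ and $\tau(s)$, so the
optimization is done state by state. The optimality condition of
\cite[Theorem~2]{NC} is $d(J,h)=0$. By \eqref{eq:nu},
\begin{equation}\label{eq:identity}
J^{\mu\tau}-J=\nu^{\mu\tau}F^{\mu\tau}(J,h).
\end{equation}

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:proper}, if $d(J,h)=0$ for a scalar $J$, then
$J=J^*$, and every minimizer $\mu$ in \eqref{eq:d} is optimal.
\end{theorem}

\begin{proof}
Every $\mu$ admits a $\tau$ with $F^{\mu\tau}\ge0$, and then
$J^{\mu\tau}\ge J$ by \eqref{eq:identity}. A minimizer $\mu$ has
$F^{\mu\tau}\le0$, and hence $J^{\mu\tau}\le J$, for all $\tau$.
\end{proof}

Algorithm~\ref{alg:pi} is \cite[Algorithm~5]{NC} with a worst-case adversary,
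as in the proof given there, and with the optimality condition as its
stopping test. We call the SG \emph{irreducible} if every $P^{\mu\tau}$ is
irreducible.

\begin{algorithm}[ht]
\caption{Policy iteration from a stationary policy $\mu^0$.}\label{alg:pi}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State $\tau^k\gets$ a maximizer of $J^{\mu^k\tau}$;
$J_k\gets J^{\mu^k\tau^k}$
\State Solve $F^{\mu^k\tau^k}(J_k,h_k)=0$ for $h_k$
\State $d_k\gets d(J_k,h_k)$; $\mu^{k+1}\gets$ a minimizer in \eqref{eq:d}
\State \textbf{if} $d_k=0$ \textbf{then return} $\mu^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pi}
Suppose that the SG is irreducible and $\E\neq\emptyset$. There is
$\rho\in[0,1)$ such that the iterates of Algorithm~\ref{alg:pi} satisfy
\[
0\le J_{k+1}-J^*\le\rho\,(J_k-J^*).
\]
The algorithm stops at iteration $k$ if and only if $\mu^k$ is optimal. It
does stop if the policies $\mu^k$ are drawn from a finite set, such as the
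pure policies of a turn-based game.
\end{theorem}

\begin{proof}
By irreducibility, $\nu^{\mu\tau}$ is positive and continuous on the compact
set of policy pairs. Hence $\tau^k$ exists, and the entries of all
$\nu^{\mu\tau}$ lie in an interval $[c,C]$ with $c>0$. The vector $h_k$ exists
because the range of $I-P^{\mu^k\tau^k}$ is the kernel of
$\nu^{\mu^k\tau^k}$, which contains $g-J_kP^{\mu^k\tau^k}\one_\E$.

Evaluate $F$ at $(J_k,h_k)$ throughout. Let $\tau$ maximize $F^{\mu^k\tau}$ at
every state. Then $F^{\mu^k\tau}\ge F^{\mu^k\tau^k}=0$, while
$\nu^{\mu^k\tau}F^{\mu^k\tau}=J^{\mu^k\tau}-J_k\le0$. Thus $F^{\mu^k\tau}=0$,
and so $d_k\ge0$.

We have $F^{\mu^{k+1}\tau}\le-d_k$ for every $\tau$, and every $\mu$ admits a
$\tau$ with $F^{\mu\tau}\ge-d_k$. Applying \eqref{eq:identity} to both facts,
with $J_{k+1}=\max_\tau J^{\mu^{k+1}\tau}\ge J^*$, gives
\[
c\|d_k\|_1\le J_k-J_{k+1}\le J_k-J^*\le C\|d_k\|_1.
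\]
This proves the rate with $\rho=1-c/C$, and shows that $d_k=0$ exactly when
$J_k=J^*$. Until then $J_k$ strictly decreases, so no policy is repeated.
\end{proof}

\section{Case Study}\label{sec:case}

We present two games that mark the limits of the results above.

\subsection{Case Study I: A Safety Specification}

Let $S=\{s,w,f\}$, where $w$ and $f$ are absorbing. The controller has one
action. At $s$, the adversary either stays at $s$, or moves to $w$ or $f$ with
probability $1/2$ each. The specification is $\phi=\Box\neg f$, that is,
``never visit $f$.'' Take the two-state automaton that records whether $f$
has occurred. The reachable part of the product is then the game itself.

The worst-case probability of satisfying $\phi$ from $s$ is $1/2$. The
worst-case probability of reaching a set $\E$ is $1$ if $s\in\E$. Otherwise it
is $0$, because the adversary can stay at $s$. No choice of $\E$ gives $1/2$.
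Hence \cite[Proposition~3]{NC} is false, and $v^\infty$ need not be the value
of the LTL objective. Theorem~\ref{thm:main} does give that value whenever
satisfying $\phi$ and reaching $\E$ are the same event in the product.

The game also shows that boundary values do not restore uniqueness. With
$v(w)=1$ and $v(f)=0$, every $v(s)\in[0,1/2]$ solves $v=Tv$.

\subsection{Case Study II: Policy Iteration Without Termination}

Let $S=\{0,1,2\}$ and $g=(0,0,1)^\top$. From states $1$ and $2$, the game
returns to $0$. At state $0$, the controller chooses a row and the adversary
a column of
\[
\begin{pmatrix}
(0,\tfrac13,\tfrac23)&(0,\tfrac23,\tfrac13)\\[2pt]
(0,\tfrac23,\tfrac13)&(\tfrac13,\tfrac13,\tfrac13)
\end{pmatrix},
\]
whose entries are the distributions of the next state. The game is
irreducible. Let $\E=S$. In the setting of \cite{NC}, this corresponds to
$\phi_1=\mathit{True}$ and the invariant ``never visit state $2$.''

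Normalize $h(0)=0$. The entries of $F^{\mu\tau}(J,h)$ at states $1$ and $2$
vanish exactly when $h(1)=-J$ and $h(2)=1-J$. The entry at state $0$ is then
the payoff of the matrix game
\begin{equation}\label{eq:matrix}
\frac{1-6J}{3}\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\frac13\begin{pmatrix}1&0\\0&J\end{pmatrix}.
\end{equation}
For $J>0$, each player has the unique optimal mixed action $(J,1)/(1+J)$,
and the value is
\[
\frac{1-4J-6J^2}{3(1+J)}.
\]
By Theorem~\ref{thm:opt}, $J^*=(\sqrt{10}-2)/6$, which is irrational.

On the other hand, an excursion from state $0$ shows that
\[
J^{\mu\tau}=\frac{P^{\mu\tau}(0,2)}{1+P^{\mu\tau}(0,1)+P^{\mu\tau}(0,2)}>0.
\]
This is a ratio of affine functions of $\tau(0)$, so a pure action maximizes
it. A rational policy $\mu^k$ therefore has a rational worst-case cost $J_k$
and is not optimal. Its successor $\mu^{k+1}(0)=(J_k,1)/(1+J_k)$ is rational
again.

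Starting from the uniform policy suggested in \cite{NC}, the costs are
$1/4,\,1/5,\,7/36,\ldots$, and no iterate is optimal. This refutes
\cite[Theorem~3]{NC}, whatever stopping test is used. The conclusion is the
same if $\tau^0$ is uniform and $\tau^{k+1}$ is taken from the saddle point of
\eqref{eq:matrix}, since all policies again remain rational.

\section{Conclusion}\label{sec:concl}

We proved that value iteration computes the max-min reachability probability
of a finite concurrent SG, and that stationary policies guarantee its
iterates. The guarantee follows from one inequality at the earliest largest
gap. For the cost per cycle under stationary policies, one identity gave the
optimality condition under properness and geometric convergence under
irreducibility. The case studies show that the reduction from general LTL
and the finite termination claimed in \cite{NC} both fail.

\end{document}
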